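# The Cost of Resampling in Source Localisation Using Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where a particle filter ends up when it localises a stationary source from an unending stream of binary measurements. With $M$ particles and multinomial resampling, the filter collapses onto one point. The error of that point is shown to obey the limit law of importance sampling with fewer particles, the retained fraction being the survival probability of a branching process. In three dimensions, resampling costs only a constant factor. The plane is critical: the error is asymptotically Gaussian, with the Cramér–Rao covariance for $2M/(\ln M\ln\ln M)$ rounds of measurements, whatever the prior. The planar RMS error is larger still, at least of order $\ln M/\sqrt M$. Finally, stratified resampling is shown to restore an error of order $M^{-1/2}$ in probability.

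## I. Introduction

A stationary source can be located by agents that report only whether they have detected a signal. The posterior for its position rarely has a closed form, so it is often represented by $M$ particles drawn from the prior. Importance sampling keeps these particles and updates their weights. Sequential importance resampling (SIR) also replaces them, after each update, by a random selection of copies [2], [3]. The particles do not move, so a location that loses its last copy never returns.

Selvaratnam, Shames, Manton and Ristic [1] study importance sampling with $M$ fixed and the number of measurements tending to infinity. For periodic measurement locations, they prove that the weight concentrates on the particles of least Kullback–Leibler (KL) divergence. In $\mathbb R^q$, this leaves an error of order $M^{-1/q}$. They also argue, with support from simulations, that resampling brings no benefit. We ask how much it costs. In the same limit, SIR collapses onto a single point $X_M$. How far is that point from the source $s$?

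The answer differs between the two dimensions considered in [1]. For $q=3$, the error keeps the order $M^{-1/3}$, and we identify its limit law. For $q=2$, we prove that

$$\sqrt{\frac{2M}{\ln M\,\ln\ln M}}\;(X_M-s)\ \Rightarrow\ \mathcal N(0,\mathcal J^{-1}),\tag{1}$$

where $\mathcal J$ is the Fisher Information Matrix (FIM) of one round of measurements.

The mechanism is as follows. After $k$ rounds, a particle very close to $s$ has on average about $p_k(s)/p_0(s)$ copies, where $p_k$ is the exact posterior density. This ratio is typically of order $k^{q/2}$. The copies behave like a branching process, which can survive only if the reciprocals of these means are summable. In the plane the series is harmonic, which produces the factor $\ln M$. The factor $\ln\ln M$ comes from rare periods in which the posterior strays from the source.

Related work falls into two groups, concerning particle filters and branching processes.

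The impoverishment of particles for a static parameter is well known [3]. The closest quantitative analysis is that of Chopin [4], who first lets $M\to\infty$ and then studies the growth of the asymptotic variance with time. The orders in [4, Theorem 4], if extrapolated to the time of collapse, would suggest an error of order $M^{-1/(q+2)}$. The loss found here is far smaller. Koskela et al. [5] obtain coalescent limits for particle genealogies, which describe their shape rather than the location of the surviving ancestor. Gerber and Douc [6] counter impoverishment by adding artificial dynamics. We know of no earlier limit law for the point of collapse. We use the standard martingale property of unnormalised particle measures [7], and the negative dependence [9] of stratified resampling [8].

Survival criteria for branching processes in varying environments go back at least to Agresti [10]. Kersting [11] gives general criteria and asymptotics for the survival probability. The recursion in Section III-B is the Poisson case of the shape-function method used there. Our task is to make that approximation valid for interacting particles over a number of rounds polynomial in $M$, to evaluate it in the random environment generated by the measurements, and to identify the eventual winner. The evaluation combines a device from almost sure central limit theory [12] with a truncation of St Petersburg type [13].

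Section II states the model. Section III compares the filter with a branching process, and Section IV derives the law of the final estimate. Section V treats stratified resampling, and Section VI concludes. Two technical proofs are placed in the appendices.

## II. Problem formulation

Let $q\in\{2,3\}$, and let the source $s$ be a fixed interior point of a compact set $S\subset\mathbb R^q$. Agents are stationed at $\xi_1,\dots,\xi_N$. In round $k$ they report $d_k\in\{0,1\}^N$. All readings are independent, and agent $m$ reports a 1 with probability $\ell_m(s):=\ell(s,\xi_m)$. The likelihood of one round is

$$G(d\mid x)=\prod_{m=1}^N\ell_m(x)^{d_m}[1-\ell_m(x)]^{1-d_m}.$$

We make three assumptions throughout.

1. Each $\ell_m:S\to(0,1)$ is continuous, and is twice continuously differentiable near $s$.
2. No $x\ne s$ satisfies $\ell_m(x)=\ell_m(s)$ for all $m$, and the FIM
$$\mathcal J=\sum_{m=1}^N\frac{\nabla\ell_m(s)\nabla\ell_m(s)^\top}{\ell_m(s)[1-\ell_m(s)]}$$
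is positive definite.
3. The prior density $p_0$ on $S$ is bounded, and is continuous and positive at $s$.

Set $f:=p_0(s)/\sqrt{\det\mathcal J}$, and let $p_k$ be the exact posterior density after $k$ rounds.

Generation 0 of the filter consists of independent samples $x_0^1,\dots,x_0^M$ from $p_0$. Under *multinomial resampling*, generation $k$ consists of $M$ independent samples from

$$\sum_{i=1}^M w_k^i\,\delta_{x_{k-1}^i},\qquad w_k^i\propto G(d_k\mid x_{k-1}^i).\tag{2}$$

The copies of one initial particle form a *family*. Each round has probability at least $M^{-M}$ of leaving only one family. Hence, almost surely, all particles eventually coincide at a point $X_M$.

Let $Y_q$ denote the point nearest the origin in a Poisson process of unit intensity on $\mathbb R^q$. It is isotropic, with $\Pr(|Y_q|>u)=\exp(-v_qu^q)$, where $v_q$ is the volume of the unit ball. In particular, $\sqrt{2\pi}\,Y_2$ is standard Gaussian.

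Without resampling, the weight concentrates on the initial particles of least KL divergence [1, Theorem III.6]. Near $s$, that divergence is asymptotic to $\frac12(x-s)^\top\mathcal J(x-s)$. The Poisson limit of the initial sample therefore shows that any minimiser $X_M^{\rm IS}$ satisfies

$$(fM)^{1/q}\,\mathcal J^{1/2}(X_M^{\rm IS}-s)\Rightarrow Y_q.\tag{3}$$

This is our benchmark.

## III. Survival of particles near the source

In this section and in all proofs, we use the coordinates $\mathcal J^{1/2}(x-s)$. Thus $s=0$, $\mathcal J=I$ and $p_0(0)=f$. The positive constants $c,C$ may change between occurrences, and depend only on the model unless stated otherwise.

### A. Likelihood ratios and particle masses

Define

$$\Lambda_k(x):=\prod_{j=1}^k\frac{G(d_j\mid x)}{G(d_j\mid0)},\qquad Z_k:=\int_S\Lambda_k\,p_0=\frac{p_0(0)}{p_k(0)},\qquad A_t:=\sum_{k=1}^tZ_k .$$

Let $T_k:=\sum_{j\le k}(d_j-\mathbb Ed_j)$ and $\theta_m(x):=\operatorname{logit}\ell_m(x)-\operatorname{logit}\ell_m(0)$. Let $\mathcal K(x):=D\big(G(\cdot\mid0)\,\|\,G(\cdot\mid x)\big)$ be the KL divergence. Then

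$$\ln\Lambda_k(x)=\theta(x)^\top T_k-k\,\mathcal K(x).\tag{4}$$

Taylor expansion gives $\mathcal K(x)=\frac12|x|^2+O(|x|^3)$. By Assumption 2 and compactness, there are constants $0<a\le b$ such that

$$a|x|^2\le\mathcal K(x)\le b|x|^2,\qquad|\theta(x)|\le b|x|\qquad(x\in S).$$

Put $\Delta_k:=\max\{1,|T_k|^2/k\}$. Since $b|x||T_k|\le\frac a2k|x|^2+C\Delta_k$, we obtain

$$-C\Delta_k-2bk|x|^2\ \le\ \ln\Lambda_k(x)\ \le\ C\Delta_k-\tfrac a2k|x|^2.\tag{5}$$

Integrating against $p_0$ gives, for $k\ge1$,

$$e^{-C\Delta_k}k^{-q/2}\le Z_k\le e^{C\Delta_k}k^{-q/2}.\tag{6}$$

By the law of the iterated logarithm, $\Delta_k=O(\ln\ln k)$ a.s. Hence $Z_k\to0$ a.s., and $A_\infty<\infty$ a.s. when $q=3$. The planar case is settled by the next lemma, which is proved in Appendix A.

**Lemma III.1.** *If $q=2$, then $A_t\to\infty$ a.s., and $A_t/(\ln t\,\ln\ln t)\to2\pi f$ in probability.*

Let $\mathcal F_{-1}$ be generated by the entire measurement sequence, and $\mathcal F_k$ by $\mathcal F_{-1}$ and generations $0,\dots,k$. The filter's estimate of $Z_k$ is

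$$\hat Z_k:=\prod_{j=1}^k\frac1M\sum_{i=1}^M\frac{G(d_j\mid x_{j-1}^i)}{G(d_j\mid0)},$$

which is $\mathcal F_{k-1}$-measurable. Give a particle at $x$ in generation $k$ the *mass* $z_k(x):=\hat Z_k/\Lambda_k(x)$, and define the measures

$$U_k:=\sum_{i=1}^Mz_k(x_k^i)\,\delta_{x_k^i},\qquad U_{-1}(dx):=Mp_0(x)\,dx .$$

We write $U_k(\varphi)=\int\varphi\,dU_k$. Note that $U_0(B)$ counts the initial particles in $B$.

For every $k\ge0$, generation $k$ is sampled from $U_{k-1}(dx)/(Mz_k(x))$. Consequently, for any bounded $\varphi$, which may depend on the measurements,

$$\mathbb E[U_k(\varphi)\mid\mathcal F_{k-1}]=U_{k-1}(\varphi),\qquad U_{k-1}(\Lambda_k)=U_k(\Lambda_k)=M\hat Z_k.\tag{7}$$

### B. An associated branching process

**Definition III.2 (Survival Probability).** Given the measurements, start a branching process from one individual in generation 0. Each individual in generation $k-1$ has a Poisson number of children with mean $p_k(s)/p_{k-1}(s)=Z_{k-1}/Z_k$. Let $\sigma_t$ be the conditional probability that generation $t$ is non-empty, and let $\sigma_\infty:=\lim_t\sigma_t$.

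For $z,h>0$, define

$$F_z(h):=\frac z{1-e^{-z/h}}=h+z\,\psi(z/h),\qquad\psi(u):=\frac1{1-e^{-u}}-\frac1u,$$

and set $F_z(0):=z$. The function $\psi$ increases from $\frac12$ to $1$ on $(0,\infty)$. It follows that:

- $F_z(h)$ is increasing and 1-Lipschitz in $h$;
- $F_z(h)-F_{z'}(h)\ge(z-z')/2$ for $z\ge z'$;
- $F_{\lambda z}(\lambda h)=\lambda F_z(h)$ for $\lambda>0$.

Let $H_t:=F_{Z_1}\circ\dots\circ F_{Z_t}(0)$.

**Lemma III.3.** *We have $\sigma_t=1-e^{-1/H_t}$ and $A_t/2\le H_t\le A_t$. If $q=3$, then $0<\sigma_\infty<1$ a.s. If $q=2$, then $H_t\sim A_t/2$ a.s., and*

$$\sigma_t\,\ln t\,\ln\ln t\to\frac1{\pi f}\quad\text{in probability}.$$

*Proof.* Let $\sigma_{k,t}$ be the probability that an individual in generation $k$ has a descendant in generation $t$. Then $\sigma_{t,t}=1$ and $\sigma_{k-1,t}=1-\exp(-Z_{k-1}\sigma_{k,t}/Z_k)$. Equivalently,

$$Z_{k-1}/\sigma_{k-1,t}=F_{Z_{k-1}}(Z_k/\sigma_{k,t}).$$

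Thus $Z_1/\sigma_{1,t}=H_t$, which gives the formula for $\sigma_t$. The bounds on $H_t$ follow from those on $\psi$, and settle the case $q=3$.

For any $h>0$, monotonicity gives

$$H_t\le F_{Z_1}\circ\dots\circ F_{Z_t}(h)\le h+A_t\,\psi\big(\textstyle\sup_kZ_k/h\big).$$

For $q=2$, take $h=\sqrt{A_t}$ and apply Lemma III.1. ∎

### C. Comparison with the filter

In this subsection the measurements are fixed, and $M$ exceeds a constant depending only on the model. Put

$$\epsilon:=1/\ln M,\qquad\tau:=\inf\{k\ge1:|\hat Z_k/Z_k-1|>\epsilon\}.$$

Note that $\{\tau>k\}\in\mathcal F_{k-1}$. Call a pair $(t,\Delta)$ *admissible* if

$$\max_{1\le k\le t}\Delta_k\le\Delta\le\ln M,\qquad t^{q/2}\exp\big(C_0\sqrt{\Delta\ln M}\big)\le M .$$

The constant $C_0$ is fixed by the following lemma, which is proved in Appendix B.

**Lemma III.4.** *There is a constant $C_0$, depending only on the model, such that $\Pr(\tau\le t\mid\mathcal F_{-1})\le M^{-2}$ for every admissible pair.*

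We can now show that families near the source die out almost as independent branching processes would. Below, $e^{-u/0}$ means $\mathbf 1\{u=0\}$.

**Proposition III.5.** *Let $(t,\Delta)$ be admissible, and put $\Gamma:=\epsilon M\min_{1\le k\le t}Z_k$. Let $B\subset\{|x|\le t^{-1/2}(\ln M)^{-2}\}$ be a Borel set, which may depend on generation 0, and write $u_k:=U_k(B)$. Then, for every $h\ge0$,*

$$\mathbb E\big[e^{-u_t/h}\,\mathbf 1\{\tau>t\}\mid\mathcal F_0\big]\le\exp\Big(-\frac{u_0}{(1+2\epsilon)(H_t+h)}\Big),\tag{8}$$

$$\Pr(u_t>0,\ \tau>t\mid\mathcal F_0)\le1-\exp\Big(-\frac{u_0}{(1-4\epsilon)H_t}\Big)+\frac{u_0}\Gamma.\tag{9}$$

*Proof.* By (4), $|\ln\Lambda_k|\le C(\ln M)^{-3/2}$ on $B$ for $k\le t$. Hence, on $\{\tau>k\}$,

$$(1-2\epsilon)Z_k\le z_k(x)\le(1+2\epsilon)Z_k\qquad(x\in B).$$

The particles of generation $k$ are conditionally independent, so for any $g\ge0$,

$$\mathbb E[e^{-u_k/g}\mid\mathcal F_{k-1}]=\Big(1-\frac1M\int_B\frac{U_{k-1}(dx)}{F_{z_k(x)}(g)}\Big)^M.\tag{10}$$

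To prove (8), put $g_k:=(1+2\epsilon)\,F_{Z_{k+1}}\circ\dots\circ F_{Z_t}(h)$, with $g_t=(1+2\epsilon)h$. On $\{\tau>k\}$, monotonicity and homogeneity give $F_{z_k(x)}(g_k)\le g_{k-1}$. By (10), the process $e^{-u_k/g_k}\mathbf 1\{\tau>k\}$ is a supermartingale. Since $g_t\ge h$ and $g_0\le(1+2\epsilon)(H_t+h)$, this proves (8).

To prove (9), put instead $g_k:=(1-4\epsilon)\,F_{Z_{k+1}}\circ\dots\circ F_{Z_t}(0)$, with $g_t=0$. On $\{\tau>k\}$,

$$F_{z_k(x)}(g_k)\ge F_{(1-4\epsilon)Z_k}(g_k)+\epsilon Z_k\ge g_{k-1}+\Gamma/M .$$

Suppose also that $u_{k-1}\le\Gamma$. Then (10) and the inequality $1-y\ge e^{-y/(1-y)}$ give

$$\mathbb E[e^{-u_k/g_k}\mid\mathcal F_{k-1}]\ge\Big(1-\frac{u_{k-1}}{Mg_{k-1}+\Gamma}\Big)^M\ge e^{-u_{k-1}/g_{k-1}}.$$

Therefore $(1-e^{-u_k/g_k})\,\mathbf 1\{\tau>k,\ u_j\le\Gamma\text{ for }0\le j<k\}$ is a supermartingale. Finally, $(u_k)$ is a non-negative martingale, so it ever exceeds $\Gamma$ with conditional probability at most $u_0/\Gamma$. ∎

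## IV. Distribution of the final estimate

### A. General limit theorem

Compared with (3), the next result says that resampling replaces $M$ by $\sigma_MM$.

**Theorem IV.1 (Effective Number of Particles).** *Under multinomial resampling, as $M\to\infty$,*

$$(f\sigma_MM)^{1/q}\,\mathcal J^{1/2}(X_M-s)\Rightarrow Y_q .$$

*Proof.* Let $\nu:=\ln M\ln\ln M$ if $q=2$, and $\nu:=1$ if $q=3$. Put

$$r:=(\nu/M)^{1/q},\qquad t:=\big\lfloor M^{2/q}e^{-(\ln M)^{3/4}}\big\rfloor,\qquad\Delta:=(\ln\ln M)^2 .$$

By Lemmas III.1 and III.3, there are finite positive limits $\sigma_*,H_*$, random when $q=3$, such that

$$\nu\sigma_t\to\sigma_*,\quad\nu\sigma_M\to\sigma_*,\quad H_t/\nu\to H_*,\quad(A_M-A_t)/\nu\to0\tag{11}$$

in probability. It suffices to prove the theorem along some further subsequence of any subsequence, so we may assume that (11) holds a.s.

Almost surely, $(t,\Delta)$ is admissible for large $M$, and $\Gamma/\nu\to\infty$ by (6). Also $tr^2(\ln M)^4\to0$. Thus, for each fixed $R$, Proposition III.5 eventually applies to all subsets of $\{|x|\le Rr\}$. Steps 1 and 2 are conditional on the measurements.

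*Step 1: the surviving families form a Poisson process.* Let $\Pi_M$ have one point at $x/r$ for each distinct location $x$ in generation $t$. We use Kallenberg's criterion [14, Theorem 4.7]. It gives convergence to a Poisson process of intensity $\lambda$ provided that, for each finite union $B$ of bounded boxes, the probability of no point in $B$ tends to $e^{-\lambda|B|}$ and the mean number of points has limit superior at most $\lambda|B|$.

The count $U_0(rB)$ is binomial, with $M$ trials and success probability $\pi_M\sim f|B|\nu/M$. By Lemma III.4, (8) with $h=0$, and (9),

$$\Pr(\Pi_M(B)=0)=\big(1-\pi_M\sigma_t(1+o(1))\big)^M+o(1)\to e^{-f\sigma_*|B|}.$$

Applying (9) to each initial particle in $rB$ separately gives

$$\mathbb E[\Pi_M(B)\mathbf 1\{\tau>t\}]\le M\pi_M\big((1+o(1))\sigma_t+1/\Gamma\big)\to f\sigma_*|B| .$$

The criterion applies to $\Pi_M\mathbf 1\{\tau>t\}$. Hence $\Pi_M$ converges to a Poisson process of intensity $f\sigma_*$.

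Let $x_*$ be the particle of generation $t$ nearest the origin. We have shown that $(f\sigma_MM)^{1/q}x_*\Rightarrow Y_q$, conditionally and therefore also unconditionally. It remains to prove that $\Pr(X_M\ne x_*)\to0$.

*Step 2: these families are not small.* Apply Proposition III.5 to a single initial particle in $\{|x|\le Rr\}$, with $h=\delta\nu$ and $\delta>0$. Since

$$\mathbf 1\{0<u<h\}\le e\,\big(e^{-u/h}-1+\mathbf 1\{u>0\}\big),$$

we obtain

$$\Pr(0<u_t<h,\ \tau>t\mid\mathcal F_0)\le C\Big(\frac h{H_t^2}+\frac\epsilon{H_t}+\frac1\Gamma+\Pr(\tau\le t\mid\mathcal F_0)\Big).$$

The number of such particles has mean $O(\nu)$ and is at most $M$. Sum over them and use (11) and Lemma III.4. The probability that some family in this ball has mass in $(0,\delta\nu)$ at time $t$ is then $O(\delta)+o(1)$.

*Step 3: the nearest family wins.* Fix $\alpha>0$. The two points of a Poisson process nearest the origin have distinct norms a.s. Steps 1 and 2 and Fatou's lemma therefore provide deterministic $R,\delta>0$ such that the following event $E_1$ has unconditional probability at least $1-\alpha$ for large $M$:

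- $|x_*|\le Rr$ and $U_t(\{x_*\})\ge\delta\nu$;
- every location $y\ne x_*$ in generation $t$ has $|y|\ge|x_*|+\delta r$.

Write $u_k:=U_k(\{x_*\})$ for $k\ge t$. For $k>t$ and $y\ne x_*$, the multinomial variance and covariance formulae give

$$\operatorname{Var}(u_k\mid\mathcal F_{k-1})=\frac{u_{k-1}}M\int_{y\ne x_*}\frac{\Lambda_k(y)}{\Lambda_k(x_*)}\,U_{k-1}(dy),$$

$$\mathbb E[u_kU_k(\{y\})\mid\mathcal F_{k-1}]=(1-1/M)\,u_{k-1}U_{k-1}(\{y\}).$$

Summing the martingale variances yields $\operatorname{Var}(u_k\mid\mathcal F_t)\le u_t\Xi$ for all $k>t$, where

$$\Xi:=\frac1M\sum_{k>t}\int_{y\ne x_*}\frac{\Lambda_k(y)}{\Lambda_k(x_*)}\,U_t(dy).$$

Apply Chebyshev's inequality to $\{u_k=0\}$ and let $k\to\infty$. This gives

$$\Pr(X_M\ne x_*\mid\mathcal F_t)\le\Xi/u_t.\tag{12}$$

We now bound $\Xi$, allowing constants to depend on $\alpha$. On $E_1$, each competing location satisfies $|y|\ge\delta r$ and $|x_*|\le\frac R{R+\delta}|y|$. Hence, for some $c_1>0$ and all large $M$,

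$$\mathcal K(y)-\mathcal K(x_*)\ge2c_1|y|^2 .$$

For $y$ in a small fixed ball, this follows from the Taylor expansion of $\mathcal K$. Outside that ball, it follows from $\mathcal K(y)\ge a|y|^2$ and $\mathcal K(x_*)\to0$.

Let $n:=\lceil Lr^{-2}\rceil$ with $L\ge1$, and let $E_2$ be the event that

$$\max_{k\le n}|T_k|\le\frac Lr,\qquad\sup_{k\ge n}\frac{|T_k|}k\le\frac{c_1\delta r}{2b}.$$

The Kolmogorov and Hájek–Rényi inequalities give $\Pr(E_2^c)\le C/L$. Fix $L$ so that this is at most $\alpha$.

On $E_1\cap E_2$, equation (4) gives $1/\Lambda_k(x_*)\le C$ for $k\le n$. For $k\ge n$, it gives

$$\ln\frac{\Lambda_k(y)}{\Lambda_k(x_*)}\le2b|y||T_k|-2c_1k|y|^2\le-c_1k|y|^2 .$$

Therefore, on this event,

$$\Xi\le\frac CM\sum_{t<k\le n}U_t(\Lambda_k)+\frac CM\int_{|y|\ge\delta r}\frac{e^{-c_1n|y|^2}}{|y|^2}\,U_t(dy).$$

We have $n\le M$ for large $M$. By (7), the conditional mean of the right side given the measurements is at most

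$$C(A_M-A_t)+Cr^{q-2}=o(\nu).$$

Thus $\Xi\,\mathbf 1_{E_1\cap E_2}/\nu\to0$ in probability. By (12), $\limsup_M\Pr(X_M\ne x_*)\le2\alpha$. Since $\alpha$ is arbitrary, the proof is complete. ∎

### B. Localisation in the plane and in space

**Corollary IV.2 (Planar Limit Law).** *If $q=2$, then (1) holds.*

*Proof.* By Lemma III.3, the ratio of $2\pi f\sigma_MM$ to $2M/(\ln M\ln\ln M)$ tends to one in probability. Now apply Theorem IV.1, recalling that $\sqrt{2\pi}\,Y_2$ is standard Gaussian. ∎

**Corollary IV.3 (Spatial Limit Law).** *If $q=3$, then*

$$(fM)^{1/3}\mathcal J^{1/2}(X_M-s)\Rightarrow\sigma_\infty^{-1/3}\,Y_3,$$

*where $Y_3$ is independent of $\sigma_\infty$, and $0<\sigma_\infty<1$ a.s.*

*Proof.* Step 1 above is conditional on the measurements, with $\sigma_*=\sigma_\infty$. Average over the measurements and use Step 3. ∎

*Remark IV.1.* The prior appears in (3), but not in (1). Raising the prior density near the source supplies more good particles. It also lowers the growth factor $p_k(s)/p_0(s)$ of each one, and in the plane these effects cancel to leading order.

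*Remark IV.2.* No rate of convergence is claimed. When $f$ is small, the early terms of $A_M$ can exceed $2\pi f\ln M\ln\ln M$ for every practical $M$. The normalisation in Theorem IV.1 retains those terms.

### C. Root mean square error

Performance is reported in [1] as an RMS error. For importance sampling in the plane this is $O(M^{-1/2})$, because the error is at most a constant times the distance to the nearest initial particle. For SIR, rare measurement sequences make the RMS error larger than even (1) suggests.

**Theorem IV.4 (RMS Error).** *If $q=2$, there is $c>0$ such that multinomial resampling gives $\mathbb E|X_M-s|^2\ge c(\ln M)^2/M$ for all large $M$.*

*Proof.* Take $t:=\lfloor M^\delta\rfloor$ and $\Delta:=N\delta\ln M$, where $\delta>0$ is a small constant. Let $E:=\{\max_{k\le t}\Delta_k\le\Delta\}$. Hoeffding's inequality, applied to each coordinate of each $T_k$, gives

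$$\Pr(E^c)\le2Nte^{-2\Delta/N}\le2N/t .$$

If $\delta$ is small enough, then on $E$ the pair $(t,\Delta)$ is admissible, and $\Gamma\ge t$ by (6).

Let $B$ be the ball about the origin of squared radius $c_2\min\{A_t,t\}/M$. Proposition III.5 applies to it on $E$. Since $H_t\ge A_t/2$, inequality (9) and Lemma III.4 give

$$\Pr(U_t(B)>0\mid\mathcal F_{-1})\le Cc_2+M^{-2}\le\tfrac12$$

on $E$, provided $c_2$ is small. If $U_t(B)=0$, then $X_M\notin B$. Therefore

$$\mathbb E|X_M|^2\ge\frac{c_2}{2M}\big(\mathbb E\min\{A_t,t\}-2N\big)\ge\frac{c_2}{2M}\Big(\sum_{k=1}^t\mathbb E\min\{Z_k,1\}-2N\Big).$$

Let $\Pr^x$ be the law of the measurements when the source is at $x$. A change of measure gives

$$\mathbb E\min\{Z_k,1\}\ge\mathbb E[Z_k\mathbf 1\{Z_k\le1\}]=\int_S{\Pr}^x(Z_k\le1)\,p_0(x)\,dx .$$

By (6), there is $c_3>0$ such that $|T_k|^2\le c_3k\ln k$ implies $Z_k\le1$ for large $k$. Under $\Pr^x$, the mean of $|T_k|^2$ is at most $Ck^2|x|^2+Nk$. Markov's inequality thus gives $\Pr^x(Z_k\le1)\ge\frac12$ whenever $|x|^2\le c(\ln k)/k$ and $k$ is large.

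It follows that $\mathbb E\min\{Z_k,1\}\ge c(\ln k)/k$ for large $k$. The sum over $k\le t$ is at least $c(\ln M)^2$, as required. ∎

## V. Stratified resampling

The planar loss depends on how the copies are selected. Stratified resampling [8] divides $(0,1]$ into consecutive intervals of lengths $w_k^1,\dots,w_k^M$. It then draws one uniform point independently from each stratum $((j-1)/M,j/M]$. The particle whose interval contains the $j$th point becomes $x_k^j$. We assume that the particles are not reordered between rounds.

Define the final error as $e_M:=\lim_{k\to\infty}\max_i|x_k^i-s|$. The limit exists because the maximum is non-increasing.

**Theorem V.1 (Stratified Resampling).** *For $q\in\{2,3\}$, both $M^{1/q}e_M$ and its reciprocal are bounded in probability as $M\to\infty$.*

*Proof.* The claim for the reciprocal holds because $e_M\ge\min_i|x_0^i|$ and $p_0$ is bounded.

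For the upper bound, Fatou's lemma allows us to condition on a measurement sequence with $\Delta_k=O(\ln\ln k)$. Constants may now depend on that sequence, but not on $M$ or on the parameters $Q,R_0$ introduced below. The expected numbers of copies are the same as under (2), so (7) still holds.

Each family occupies consecutive indices, and hence a single subinterval of $(0,1]$. At most two strata are partly covered by that interval, so the new size of the family has conditional variance at most $\frac12$. The sizes of distinct families have non-positive conditional covariance, because the strata are independent and the intervals are disjoint. Thus, for any Borel set $B$,

$$\operatorname{Var}(U_k(B)\mid\mathcal F_{k-1})\le\tfrac12U_0(B)\sup_{x\in B}z_k(x)^2.\tag{13}$$

We next bound $\hat Z_k$. Let $\varphi_m:=\max\{\Lambda_k:2^m\le k<2^{m+1}\}$. By (5), $\int\varphi_mp_0\le C2^{-0.95m}$. For $k$ in this range, (7) gives $\hat Z_k\le\sup_jU_j(\varphi_m)/M$. The maximal inequality for non-negative martingales, summed over $m$, yields

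$$\Pr(\hat Z_k>Qk^{-0.9}\text{ for some }k\ge1)\le C/Q.\tag{14}$$

Put $r:=M^{-1/q}$, $B:=\{|x|\le R_0r\}$ and

$$n:=\Big\lfloor\frac{\ln(1/r)}{10bR_0^2r^2}\Big\rfloor .$$

The function $k/\ln(k+2)$ is increasing, so for large $M$ we have $2bkR_0^2r^2\le0.2\ln(k+2)$ for all $k\le n$. By (5), $1/\Lambda_k\le Ck^{0.3}$ on $B$ for $1\le k\le n$.

Stop the martingale $U_k(B)$ just before the first $k$ with $\hat Z_k>Qk^{-0.9}$. This is permitted because $\hat Z_k$ is $\mathcal F_{k-1}$-measurable. By (13), the variance at time $n$, given generation 0, is at most

$$CQ^2U_0(B)\sum_{k\ge1}k^{-1.2}\le CQ^2U_0(B).$$

The stopped value is therefore below $U_0(B)/2$ with conditional probability at most $CQ^2/U_0(B)$. Moreover, $U_0(B)$ converges in law to a Poisson variable of mean $fv_qR_0^q$.

Given $\alpha>0$, choose $Q$ large in (14), and then $R_0$ large. For large $M$, we obtain $U_n(B)\ge1$ with probability at least $1-\alpha$. On that event, (7) gives

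$$\hat Z_n\ge cn^{-0.3}/M\ge M^{-2}.$$

Finally, (5) allows us to choose $R$ such that $\Lambda_n\le M^{-4}$ on $O:=\{|x|>Rr\}$ for large $M$. The variable $U_n(\Lambda_n\mathbf 1_O)$ has mean at most $M^{-3}$. It equals $\hat Z_n$ times the number of particles of generation $n$ in $O$. Markov's inequality now gives $\Pr(e_M>Rr)\le\alpha+1/M$. ∎

*Remark V.1.* Systematic resampling, the routine recommended in [3], uses one uniform variable for all strata. Distinct families can then be positively correlated, so the proof of (13) does not apply. That scheme is not covered here.

## VI. Conclusion

The point onto which SIR collapses has been analysed for a stationary source and fixed agents. Multinomial resampling acts like a thinning of the initial particles, with a retention probability determined by the exact posterior density at the source. This probability stays positive in three dimensions and decays like $1/(\pi f\ln M\ln\ln M)$ in the plane. The resulting planar limit law is Gaussian and does not depend on the prior. Stratified resampling avoids the logarithmic loss in the typical error.

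Three questions remain open. We have not proved an upper bound matching Theorem IV.4. The limit laws for stratified and systematic resampling are not determined here. It would also be useful to extend (1) to agents steered by the filter itself, as in the simulations of [1].

## Appendix A: Sums of integrated likelihood ratios

*Proof of Lemma III.1.* Write $\theta(x)=\Theta x+O(|x|^2)$ and $W_k:=\Theta^\top T_k$. The increments of $W_k$ have covariance $\mathcal J=I$.

Almost surely, uniformly on $|x|\le k^{-1/2}\ln k$, equation (4) gives

$$\ln\Lambda_k(x)=x^\top W_k-\tfrac12k|x|^2+o(1).$$

By (5), the rest of $S$ contributes $o(1/k)$ to $Z_k$. Since $W_k/k=o(k^{-1/2}\ln k)$, Gaussian integration yields

$$Z_k\sim\frac{2\pi f}k\exp\Big(\frac{|W_k|^2}{2k}\Big)\quad\text{a.s.}$$

In particular, $A_t\to\infty$ a.s.

A centred random walk with bounded i.i.d. real increments can be coupled to a Brownian motion of the same variance, with error $O(\ln k)$ a.s. [15]. Apply this to the independent coordinates of $T_k$. We obtain a standard planar Brownian motion $\mathcal B$ such that, a.s.,

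$$\sup_{k\le u\le k+1}|W_k-\mathcal B(u)|=O(\ln k).$$

Hence $|W_k|^2/k-|\mathcal B(u)|^2/u\to0$ uniformly over these $u$. Summing over $k$ and substituting $u=e^v$ gives

$$A_t\sim2\pi f\int_0^{L}e^{|V(v)|^2/2}\,dv\quad\text{a.s.},$$

where $L:=\ln(t+1)$ and $V(v):=e^{-v/2}\mathcal B(e^v)$. The process $V$ is stationary and Gaussian, with covariance $e^{-|v-v'|/2}I$. It remains to show that the integral, divided by $L\ln L$, tends to one in probability.

Truncate the integrand at $y:=L(\ln L)^{3/2}$, and write $\lambda:=\ln y$. By stationarity and Lévy's maximal inequality, the probability that the truncation is active somewhere in a given interval of length $1/\lambda$ is at most

$$2\Pr\big(|\mathcal B(e^{1/\lambda})|^2>2\lambda\big)=2\exp(-\lambda e^{-1/\lambda})\le2e/y .$$

The probability that it is active somewhere in $[0,L]$ is therefore $O(L\lambda/y)$, which tends to zero.

For $z\ge1$, we have $\Pr(e^{|V(v)|^2/2}>z)=1/z$. The truncated integrand thus has mean $1+\ln y$ and variance at most $2y$. Expansion in Hermite polynomials bounds its covariance at times $v,v'$ by $2ye^{-|v-v'|/2}$.

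The truncated integral consequently has mean $L(1+\ln y)\sim L\ln L$, and variance at most $8Ly=o((L\ln L)^2)$. Chebyshev's inequality completes the proof. ∎

## Appendix B: Accuracy of the estimated normalising constant

*Proof of Lemma III.4.* The measurements are fixed, and the constants $C$ below do not depend on $C_0$. Put $\omega:=\exp\sqrt{\Delta\ln M}$, so that $\omega\ge e^\Delta$ and $\omega\ge\ln M$. Admissibility and (6) give $t\le M$ and

$$\min_{0\le k\le t}MZ_k\ge\omega^{C_0-C},\qquad\sum_{k=0}^tZ_k\le\omega^C.\tag{15}$$

Let $S_j:=\{x\in S:j|x|^2\le\beta\ln M\}$. Since $\Lambda_{j-1}\le C\Lambda_j$, inequality (5) allows us to fix the constant $\beta$ so that $\Lambda_{j-1}\le M^{-6}$ outside $S_j$, for $1\le j\le t$.

For $0\le j<k\le t$, equation (4) gives

$$\ln\frac{\Lambda_k(x)}{\Lambda_j(x)}\le2b|x|\sqrt{k\Delta}-a(k-j)|x|^2 .$$

If $k\le2j$ and $x\in S_j$, the first term is at most $C\sqrt{\Delta\ln M}$. If $k>2j$, the whole expression is at most $2b^2\Delta/a$. Thus

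$$\Lambda_k/\Lambda_j\le\omega^C\quad\text{on }S_j.\tag{16}$$

Let $\zeta$ be the first $j\ge1$ at which either

1. generation $j-1$ has a particle outside $S_j$, or
2. $|\hat Z_j/Z_j-1|>\epsilon$.

Then $\zeta\le\tau$ and $\{\zeta>j\}\in\mathcal F_{j-1}$. Fix $1\le k\le t$.

Suppose $\zeta=k$ for the first reason. Then, for large $C_0$,

$$U_{k-1}(\Lambda_{k-1}\mathbf 1_{S\setminus S_k})\ge\hat Z_{k-1}\ge Z_{k-1}/2\ge1/M .$$

The left side has mean at most $M^{-5}$, so this event has probability at most $M^{-4}$.

For the second reason, consider the martingale $R_j:=U_j(\Lambda_k)/M$, for $-1\le j\le k-1$. It starts at $Z_k$ and ends at $\hat Z_k$. For $j\ge0$, $R_j$ is a sum of the $M$ conditionally independent terms

$$\frac{\hat Z_j}M\,\frac{\Lambda_k(x_j^i)}{\Lambda_j(x_j^i)} .$$

On $\{\zeta>j\}$, generation $j$ lies in $S_j$. By (16), these terms then lie in $[0,\kappa_j]$, where $\kappa_j:=2Z_j\omega^C/M$. Their conditional variances sum to at most $\kappa_jR_{j-1}$. By (15), $\kappa:=\sum_{j=0}^t\kappa_j\le\omega^C/M$.

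Stop the martingale before generation $j$ if $\zeta\le j$ or $R_{j-1}>2Z_k$. Within each generation, reveal the centred terms one at a time. The resulting martingale has increments bounded by $\kappa$, and total conditional variance at most $v:=2\kappa Z_k$. Freedman's inequality [16] bounds the probability of a displacement of at least $y$ by $2\exp(-y^2/(2v+2\kappa y))$.

If $\zeta=k$ for the second reason, the stopped martingale either ends at $\hat Z_k$ or has stopped above $2Z_k$. In both cases its displacement exceeds $\epsilon Z_k$. This event therefore has probability at most

$$2\exp\Big(-\frac{\epsilon^2Z_k}{6\kappa}\Big)\le2\exp(-\omega^{C_0-C})\le M^{-4},$$

once $C_0$ is large enough. Summing over both reasons and all $k\le t$ gives

$$\Pr(\tau\le t\mid\mathcal F_{-1})\le2tM^{-4}\le M^{-2}.\qquad∎$$
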